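# Exact Merging and Optimal Local Discrimination of Pure Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transfer of one party's share of a finite-dimensional bipartite state to the other party by local operations and two-way classical communication (LOCC), when maximally entangled states may be borrowed and returned. Our main result determines the net entanglement cost up to five ebits, for every state and every error tolerance, including zero. In particular, the optimal rate of zero-error state merging is $\log\|\mathrm{tr}_A P\|$, where $P$ is the support projector of the state. One-way communication does not attain this rate in general. We also show that no entanglement has to be borrowed if $\|\mathrm{tr}_A P\|\le c\,(\operatorname{rank}P)^{-3}$, where $c$ is an absolute constant. It follows that for every finite set of entangled bipartite pure states, LOCC attains exactly the globally minimal error probability from a finite number of copies on.

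**Keywords:** quantum state merging, zero-error information theory, multiple quantum state discrimination, LOCC, conditional min-entropy.

## 1 Introduction

A decision between $r$ pure states $v_1,\dots,v_r$, based on $n$ copies, takes place in the span of the vectors $v_i^{\otimes n}$. Nussbaum and Szkoła [15] observed that the Gram matrix of these vectors tends to the identity, and deduced that a Gram-Schmidt test attains the generalized quantum Chernoff distance. The exponent for mixed states was later established by Li [10], and dimension-free finite-sample bounds are given in [5], [9]. All these tests act on the whole system.

If the system is divided between two parties, Alice and Bob, one would like to know what is lost by the restriction to LOCC. For two pure states nothing is lost [18], [17], but this fails for larger sets. Matsumoto [12] showed that many copies of an entangled pure state can be moved to Bob by means of their own entanglement, with an exponentially small error. This error may exceed the optimal error probability of the decision problem. Recently Lim [11] proved that orthogonal maximally entangled states are perfectly distinguishable by a two-way protocol when the local dimension is large compared with their number.

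We ask whether the whole span can be moved to Bob with no error at all. For a general subspace this is the problem of *exact state merging*. If a vanishing error is allowed, the entanglement cost of merging is the conditional von Neumann entropy, as shown by Horodecki, Oppenheim and Winter [8]. The one-shot upper bounds of Berta [4] and of Anshu, Berta, Jain and Tomamichel [2] contain a term of order $\log(1/\varepsilon)$, and give no information at error $\varepsilon=0$. Yamasaki and Murao [19] obtained upper and lower bounds on the exact cost, which in general do not match. They also found an example in which two-way communication helps for a single copy [20]. To our knowledge the zero-error rate has not been determined.

We prove that with two-way communication the entropic lower bound on the net cost is attained up to five ebits, uniformly in the state and in $\varepsilon\in[0,1)$. The zero-error rate is therefore $\log\|\mathrm{tr}_A P\|$, and it can be negative. For a classical source, $\|\mathrm{tr}_A P\|$ is the largest number of values of Alice's variable that are compatible with one value of Bob's. The formula is thus a quantum counterpart of the theorem of Naor, Orlitsky and Shor on amortized interactive communication [13].

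Our protocol begins with a random isometry, as in the fully quantum Slepian-Wolf protocol [1]. We analyze it in operator norm, using a theorem of Haagerup and Thorbjørnsen [7]. The new step removes the remaining error completely, by one message from Bob and a one-bit reply from Alice. For sufficiently entangled subspaces we then dispense with borrowed entanglement. Together with the Gram matrix argument of [15], this shows that for finitely many entangled bipartite pure states and large $n$, every quantum test can be performed exactly by LOCC.

## 2 Notations and the Main Results

All Hilbert spaces are finite-dimensional, and logarithms are to base 2. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms. Identity factors in tensor products are often omitted.

Let $\rho_{AB}$ be a density operator on $\mathcal H_A\otimes\mathcal H_B$ with support projector $P$. Put $d=\dim\mathcal H_A$ and $r=\operatorname{rank}P$. Let $\psi\in\mathcal H_A\otimes\mathcal H_B\otimes\mathcal H_R$ be a purification with $\dim\mathcal H_R=r$, so that its marginal $\rho_R$ is invertible. Neither party has access to $R$. We write $\hat\psi$ for the same vector with both $A$ and $B$ held by Bob, and $\Phi_K=K^{-1/2}\sum_{j=1}^K|j\rangle\otimes|j\rangle$ for a maximally entangled vector shared by Alice and Bob.

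LOCC protocols have finitely many rounds and outcomes. Such a protocol has Kraus operators of product form $A_k\otimes B_k$, with
$$\sum_k A_k^*A_k\otimes B_k^*B_k=\mathbf 1. \tag{1}$$
For $0\le\varepsilon<1$, a *$(K,L,\varepsilon)$-protocol* for $\psi$ is an LOCC protocol which maps $\psi\otimes\Phi_K$ to a state $\omega$ with
$$\langle\hat\psi\otimes\Phi_L|\,\omega\,|\hat\psi\otimes\Phi_L\rangle\ge1-\varepsilon^2 .$$
The *entanglement cost* $E_\varepsilon(\psi)$ is the infimum of $\log(K/L)$ over all such protocols. As in [8], this is a net cost, and the size of $K$ is not restricted.

A protocol is *exact* if $\varepsilon=0$. Since $\rho_R$ is invertible, exactness means that
$$(A_k\otimes B_k)(v\otimes\Phi_K)=c_k\,\hat v\otimes\Phi_L\qquad\text{for all }v\in\operatorname{ran}P, \tag{2}$$
where the scalars $c_k$ do not depend on $v$ and $\sum_k|c_k|^2=1$. An exact protocol therefore transfers the entire subspace.

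Define
$$\mu_\varepsilon(\psi):=\min\Big\{\lambda:\ \exists\,\tau_{AR}\text{ with }0\le\tau_{AR}\le\lambda\,\mathbf 1\otimes\rho_R,\ \ \tau_R\le\rho_R,\ \ \|\sqrt{\tau_{AR}}\sqrt{\rho_{AR}}\|_1^2\ge1-\varepsilon^2\Big\}.$$
Then $-\log\mu_\varepsilon$ is the partially smoothed conditional min-entropy of [2]. For $\varepsilon=0$ the only choice is $\tau_{AR}=\rho_{AR}$. The vector $\rho_R^{-1/2}\psi$ has the marginals
$$J:=\rho_R^{-1/2}\rho_{AR}\,\rho_R^{-1/2}\ \text{ on }AR,\qquad \mathrm{tr}_AP\ \text{ on }B .$$
They have the same nonzero spectrum, and hence
$$\mu_0(\psi)=\|J\|=\|\mathrm{tr}_AP\|. \tag{3}$$

We begin with the lower bound. It is known for one-way protocols [4], [2] and for exact protocols [19]. We include a proof which covers both cases.

**Theorem 1.** *Every $(K,L,\varepsilon)$-protocol for $\psi$ satisfies $K/L\ge\mu_\varepsilon(\psi)$.*

Our main theorem states that this bound is attained up to a universal factor.

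**Theorem 2.** *For every $\psi$, $\varepsilon\in[0,1)$ and $\eta>0$ there is a $(K,L,\varepsilon)$-protocol with three messages and $K/L\le(32+\eta)\,\mu_\varepsilon(\psi)$. Consequently*
$$\log\mu_\varepsilon(\psi)\le E_\varepsilon(\psi)\le\log\mu_\varepsilon(\psi)+5 .$$

**Corollary 1.** *Let $\mu=\|\mathrm{tr}_AP\|$. For every $n$,*
$$n\log\mu\le E_0(\psi^{\otimes n})\le n\log\mu+5 .$$
*The asymptotic rate $\log\mu$ is also attained by exact protocols with $L=1$ if $\mu\ge1$, and by exact protocols with $K$ independent of $n$ if $\mu<1$.*

For sufficiently entangled subspaces nothing has to be borrowed.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. If $\|\mathrm{tr}_AP\|\le c\,r^{-3}$, then $\psi$ has an exact protocol with three messages and $K=L=1$.*

We apply this to the decision problem. Let $\Sigma=\{v_i\}_{i=1}^r$, $r\geq2$, be unit vectors in $\mathcal H_A\otimes\mathcal H_B$ which represent pairwise different states. Put
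$$\xi(\Sigma):=-\log\max_{i\ne j}|\langle v_i|v_j\rangle|^2,\qquad h(\Sigma):=-\log\max_i\big\|\mathrm{tr}_A|v_i\rangle\langle v_i|\big\| .$$
The first quantity is the generalized quantum Chernoff distance of [15]. The second is positive if and only if every $v_i$ is entangled. Let $P_n$ be the projector onto $\operatorname{span}\{v_i^{\otimes n}\}_{i=1}^r$. Each party may act jointly on its $n$ subsystems.

**Theorem 4.** *Assume that every state in $\Sigma$ is entangled, and let $n\ge1$ satisfy*
$$n\ge\max\left\{\frac{2\log(2r)}{\xi(\Sigma)},\ \frac{\log(2r^4/c)}{h(\Sigma)}\right\}.$$
*Then for every POVM $\{E_i\}$ on $(\mathcal H_A\otimes\mathcal H_B)^{\otimes n}$ there is an LOCC measurement $\{E_i'\}$, using three messages and no auxiliary entanglement, such that $P_nE_i'P_n=P_nE_iP_n$ for all $i$. In particular, for every a priori distribution, the minimal averaged error probability under LOCC equals the minimum over all quantum tests.*

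The case $n=1$ shows that any $r$ orthogonal pure states whose squared Schmidt coefficients are at most $c/(2r^4)$ can be perfectly distinguished by LOCC.

Finally, the message from Bob, the borrowed entanglement and the additive constant are all necessary in general.

**Theorem 5.** *Let $d\ge3$ and $\mathcal H_A=\mathcal H_R=\mathbb C^d$. Let $\psi$ purify the normalized antisymmetric projector on $AR$, so that $\mu_0(\psi)=2/(d-1)$.*

*(a) An exact protocol for $\psi^{\otimes n}$ with communication only from Alice to Bob has $K/L\ge d^{\,n}$.*

*(b) If $n$ is odd, there is no exact protocol for $\psi^{\otimes n}$ with $K=1$.*

*(c) If $d=3$, then $E_0(\psi)\ge\log1.005>0=\log\mu_0(\psi)$.*

For this state, interaction lowers the zero-error rate from $\log d$, the cost of teleportation, to $1-\log(d-1)$. Part (b) also shows that the exponent 3 in Theorem 3 cannot be replaced by a number below 1. We do not determine the best exponent.

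## 3 Lower Bound on the Entanglement Cost

In this section we obtain a feasible operator $\tau_{AR}$ by pulling the target vector back through the protocol.

*Proof (Theorem 1).* Put $\Omega=\hat\psi\otimes\Phi_L$ and $a_k=\langle\Omega|(A_k\otimes B_k)(\psi\otimes\Phi_K)\rangle$. Then $f:=\sum_k|a_k|^2\ge1-\varepsilon^2$. Define
$$M:=f^{-1/2}\sum_k\bar a_k\,A_k\otimes B_k .$$
By the Cauchy-Schwarz inequality and (1), all vectors $y,z$ satisfy
$$|\langle y|Mz\rangle|^2\le\sum_k|\langle y|(A_k\otimes B_k)z\rangle|^2\le\|y\|^2\|z\|^2 . \tag{4}$$
Let $\varphi=(\mathbf 1\otimes\langle\Phi_K|)M^*\Omega$ and $\tau_{AR}=\mathrm{tr}_B|\varphi\rangle\langle\varphi|$. The vector $\varphi$ is obtained from $\Omega$ by a contraction which does not act on $R$, so $\tau_R\le\rho_R$. Since $\langle\varphi|\psi\rangle=\sqrt f$, Uhlmann's theorem gives $\|\sqrt{\tau_{AR}}\sqrt{\rho_{AR}}\|_1^2\ge f$.

Now count $R$ as part of Alice's side. The marginal of $\tilde\Omega=\rho_R^{-1/2}\Omega$ on that side is $\mathbf 1/L$. Thus $|\langle\tilde\Omega|z\rangle|^2\le\|z\|^2/L$ for every product vector $z$. The Kraus operators preserve product vectors. Hence (1) and the first inequality in (4) give $|\langle\tilde\Omega|Mz\rangle|^2\le1/L$ for every product unit vector $z$.

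For unit vectors $u\in\mathcal H_A\otimes\mathcal H_R$ and $w\in\mathcal H_B$, the vector $u\otimes w\otimes\Phi_K$ is $K^{-1/2}$ times a sum of $K$ product unit vectors. Therefore
$$|\langle\rho_R^{-1/2}\varphi|u\otimes w\rangle|^2=|\langle\tilde\Omega|M(u\otimes w\otimes\Phi_K)\rangle|^2\le K/L .$$
The maximum of the left side over $u,w$ is $\|\rho_R^{-1/2}\tau_{AR}\rho_R^{-1/2}\|$. Hence $\tau_{AR}\le(K/L)\,\mathbf 1\otimes\rho_R$. □

## 4 Exact Merging at Nearly Optimal Cost

In this section we prove Theorem 2 and Corollary 1. Fix an orthonormal basis of $\mathcal H_R$. To an isometry $V:\mathcal H_R\to\mathcal H_A\otimes\mathcal H_B$ associate
$$|V\rangle:=\sum_iV|i\rangle\otimes|i\rangle,\qquad J(V):=\mathrm{tr}_B|V\rangle\langle V| .$$
The vector $\rho_R^{-1/2}\psi$ is of this form, with $VV^*=P$ and $J(V)=J$. Every $J\ge0$ with $\mathrm{tr}_AJ=\mathbf 1$ arises from an isometry. By uniqueness of purifications, Bob can convert $V$ into $V'$ on his own whenever $J(V)=J(V')$. In particular, exact merging with output $\Phi_L$ is accomplished as soon as Alice's space has dimension $L$ and $J=\mathbf 1/L$.

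The first lemma shows that it suffices to reach such an operator approximately.

**Lemma 1.** *Let $\dim\mathcal H_A=D=2L$, and assume that*
$$\lambda_{\max}(J)-\lambda_{\min}(J)\le1/D . \tag{5}$$
*Then there is an exact $(1,L,0)$-protocol consisting of one message from Bob and a one-bit reply from Alice.*

*Proof.* 1. Let $Z$ be a Haar-random unitary conjugate of $\operatorname{diag}(\mathbf 1_L,-\mathbf 1_L)$ on $\mathcal H_A$. The map $X\mapsto\mathbb E\,ZXZ$ fixes $\mathbf 1$ and commutes with unitary conjugation. By Schur's lemma it multiplies traceless operators by a scalar $\alpha$. Its trace as a linear map is $\mathbb E|\mathrm{tr}\,Z|^2=0$, so $\alpha=-1/(D^2-1)$. By Carathéodory's theorem, some finitely supported distribution $(p_Z)$ gives the same map.

Define
$$J_Z:=\frac{\mathbf 1}{D}+(1-D^{-2})\,(J-ZJZ).$$
Assumption (5) gives $J_Z\ge0$, and clearly $\mathrm{tr}_AJ_Z=\mathbf 1$. The operator $W=J-\mathbf 1/D$ has $\mathrm{tr}_AW=0$, so $\sum_Zp_ZZWZ=\alpha W$. Consequently
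$$\sum_Zp_ZJ_Z=\frac{\mathbf 1}{D}+(1-D^{-2})(1-\alpha)W=J . \tag{6}$$

2. Choose isometries $V_Z$ with $J(V_Z)=J_Z$. By (6), Bob can convert $V$ into $\sum_Z\sqrt{p_Z}\,V_Z\otimes|Z\rangle$, where he holds the last register. He measures this register and announces $Z$. In the corresponding branch, $V$ has been replaced by $\sqrt{p_Z}\,V_Z$.

3. Alice measures the projectors $\Pi_\pm=(\mathbf 1\pm Z)/2$ and announces the sign. Since $\Pi_\pm(J-ZJZ)\Pi_\pm=0$, we have
$$\Pi_\pm J_Z\Pi_\pm=\frac12\cdot\frac{\Pi_\pm}{L}\otimes\mathbf 1_R .$$
Thus $\sqrt2\,\Pi_\pm V_Z$ is an isometry. Once Alice has identified $\operatorname{ran}\Pi_\pm$ with $\mathbb C^L$, its associated operator is $\mathbf 1/L$. Bob completes the protocol locally. □

To arrange (5) we use the following case of the main theorem of Haagerup and Thorbjørnsen [7]. Let $a_1,\dots,a_q$ be linear maps between two finite-dimensional Hilbert spaces such that
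$$\sum_ja_j^*a_j=\gamma\mathbf 1,\qquad\Big\|\sum_ja_ja_j^*\Big\|\le1,\qquad\gamma\ge1 .$$
Let $Y_1,\dots,Y_q$ be independent $m\times m$ matrices with independent centered complex Gaussian entries of variance $1/m$, and put $S_m=\sum_ja_j\otimes Y_j$. Then, almost surely,
$$\liminf_{m\to\infty}\lambda_{\min}(S_m^*S_m)\ge(\sqrt\gamma-1)^2,\qquad\limsup_{m\to\infty}\lambda_{\max}(S_m^*S_m)\le(\sqrt\gamma+1)^2 . \tag{7}$$

**Lemma 2.** *Let $\|J\|\le\mu$, and let $k,l$ be positive integers with $\gamma:=k/(l\mu)>16$. For all sufficiently large $m$ there is an isometry $U:\mathcal H_A\to\mathcal H_{A'}\otimes\mathcal H_E$, with $\dim\mathcal H_{A'}=lm$ and $\dim\mathcal H_E=km$, such that $J'=\mathrm{tr}_E\,UJU^*$ satisfies*
$$\lambda_{\max}(J')-\lambda_{\min}(J')\le1/(lm).$$

*Proof.* 1. Put $N_a=(\langle a|\otimes\mathbf 1)V:\mathcal H_R\to\mathcal H_B$ for $a=1,\dots,d$. By (3),
$$\sum_aN_a^*N_a=\mathbf 1,\qquad\sum_aN_aN_a^*=\mathrm{tr}_AP\le\mu\mathbf 1 .$$
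For a linear map $G:\mathcal H_A\to\mathcal H_{A'}\otimes\mathcal H_E$, let $G_a$ be the $km\times lm$ coefficient matrix of the vector $G|a\rangle$, and set
$$X(G):=\sum_aG_a\otimes N_a .$$
This is the coefficient matrix of $G|V\rangle$ with respect to the division $A'R\,|\,EB$. Hence $\mathrm{tr}_E\,GJG^*$ is the transpose of $X(G)^*X(G)$. Writing $X(G)$ as a block row times a block column, we also obtain
$$\|X(G)\|\le\Big\|\sum_aG_aG_a^*\Big\|^{1/2}\Big\|\sum_aN_a^*N_a\Big\|^{1/2}\le\|G\|_2 . \tag{8}$$

2. Let $G$ have independent centered complex Gaussian entries of variance $1/m$, and divide each $G_a$ into $m\times m$ blocks. Up to the order of tensor factors, $(l\mu)^{-1/2}X(G)$ is of the form $S_m$, with coefficients
$$(l\mu)^{-1/2}\,|s\rangle\langle t|\otimes N_a,\qquad s\le k,\ t\le l,\ a\le d .$$
These satisfy the hypotheses of (7) with the given $\gamma$. Thus, with probability tending to one, the singular values of $k^{-1/2}X(G)$ lie within $\gamma^{-1/2}+o(1)$ of 1.

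3. For large $m$ the polar decomposition $G=U|G|$ defines an isometry $U$. Put $\nu=klm$. Then $\mathbb E\,G^*G=\nu\mathbf 1$, and each of the $d^2$ entries of $G^*G$ has variance $kl$. Hence
$$\mathbb E\|G-\sqrt\nu\,U\|_2^2=\mathbb E\big\||G|-\sqrt\nu\,\mathbf 1\big\|_2^2\le\nu^{-1}\,\mathbb E\|G^*G-\nu\mathbf 1\|_2^2=d^2/m .$$
By (8), $\|k^{-1/2}X(G)-\sqrt{lm}\,X(U)\|$ tends to zero in probability.

Since $\gamma^{-1/2}<1/4$, for every large $m$ there is a realization for which all singular values of $\sqrt{lm}\,X(U)$ lie in $[3/4,5/4]$. The spectrum of $lm\,J'$ then lies in $[9/16,25/16]$, an interval of length one. □

*Proof (Theorem 2).* 1. Let $\varepsilon=0$ and $\mu=\|J\|$. Choose $k,l$ with $16\mu<k/l\le(16+\eta/2)\mu$, and take $m$ even and large. Alice applies the isometry of Lemma 2 and teleports $E$ to Bob, using $\Phi_K$ with $K=km$. This replaces $J$ by $J'$. Lemma 1 completes the merging and returns $\Phi_L$ with $L=lm/2$. Three messages have been sent, and $K/L=2k/l\le(32+\eta)\mu$.

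2. Let $\varepsilon>0$, and let $\tau_{AR}$ attain $\lambda=\mu_\varepsilon(\psi)$. Enlarge Alice's space to $\mathcal H_A\oplus\mathbb C^q$ with $q\ge1/\lambda$, and put
$$\tau':=\tau_{AR}\oplus\Big(\frac{\mathbf 1_q}{q}\otimes(\rho_R-\tau_R)\Big).$$
This is a state with $\tau'_R=\rho_R$ and $\tau'\le\lambda\,\mathbf 1\otimes\rho_R$. Its fidelity with $\rho_{AR}$ equals that of $\tau_{AR}$. After enlarging Bob's space, Uhlmann's theorem provides a purification $\psi'$ of $\tau'$ with $|\langle\psi'|\psi\rangle|^2\ge1-\varepsilon^2$.

Part 1 gives an exact protocol for $\psi'$ with $K/L\le(32+\eta)\lambda$. The vectors $\hat\psi'$ and $\hat\psi$ have the same marginal on $R$, so Bob can append a local operation converting the first into the second. The resulting channel maps $\psi'\otimes\Phi_K$ to $\hat\psi\otimes\Phi_L$. By monotonicity of the fidelity, it is a $(K,L,\varepsilon)$-protocol for $\psi$. □

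*Proof (Corollary 1).* The inequalities follow from Theorem 2, because $\|\mathrm{tr}_{A^n}P^{\otimes n}\|=\mu^n$.

A maximally entangled state can be converted exactly into one of smaller rank [14]. We may therefore round $K$ up and $L$ down to powers of two. For each block length $b$ this gives an exact protocol which needs a stock of some finite number $s_b$ of ebits and has net cost at most $b\log\mu+8$.

Suppose $\mu\ge1$. Merge $\lfloor n/b\rfloor$ blocks in turn, teleport the remaining copies, and discard any unused entanglement. An initial stock of $n(\log\mu+8/b)+O_b(1)$ ebits suffices.

Suppose $\mu<1$. Fix $b_0$ with $b_0\log\mu+8\le-1$, and start with $s_{b_0}$ ebits. Each block of length $b_0$ increases the stock by at least one. Given $b\ge b_0$, a number of such blocks independent of $n$ raises the stock to $s_b+b\lceil\log d\rceil$. Continue with blocks of length $b$, which do not decrease the stock, and teleport the remainder. The net cost is at most $n(\log\mu+8/b)+O_b(1)$.

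In both cases the claim follows by letting $b$ tend to infinity sufficiently slowly with $n$. □

## 5 Exactly Optimal Local Discrimination

Without borrowed entanglement, Alice has to reach (5) by a measurement, and its outcome must carry no information about $R$. We construct such a measurement by correcting Gaussian Kraus operators. The correction solves a system of quadratic equations; a related solvability criterion is due to Barvinok and Rudelson [3]. We need the following standard estimate.

**Lemma 3.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. Let $\zeta$ be a random real-linear map from a real Euclidean space of dimension at most $N$ into a Hilbert space. Assume that for every unit vector $v$, the vector $\zeta(v)$ is centered complex Gaussian, with covariance of trace 1 and norm at most $c_\delta/N$. Then with probability at least $1-\delta$,*
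$$(1-\delta)\|v\|^2\le\|\zeta(v)\|^2\le(1+\delta)\|v\|^2\qquad\text{for all }v .$$

*Proof.* For a unit vector $v$, $\|\zeta(v)\|^2$ is a convex combination of independent standard exponential variables, with weights at most $c_\delta/N$. By Bernstein's inequality it deviates from 1 by more than $\delta/2$ with probability at most $2\exp(-c'\delta^2N/c_\delta)$, where $c'>0$ is absolute. The unit sphere has a $1/4$-net with at most $9^N$ points. The norm of a quadratic form is at most twice its largest absolute value on this net; see [16, Sections 2.8, 4.2 and 4.4]. For small $c_\delta$, a union bound gives the claim. □

*Proof (Theorem 3).* Set
$$\delta=10^{-5},\qquad\kappa=\min\{c_\delta,\delta^3/4\},\qquad k=2\lceil r^2/\kappa\rceil,\qquad c=\kappa^2/24 .$$
Let $J\ge0$ satisfy $\mathrm{tr}_AJ=\mathbf 1$. Call $G:\mathcal H_A\to\mathbb C^k$ *admissible* for $J$ if $\mathrm{tr}_{\mathbb C^k}\,GJG^*$ is a multiple of $\mathbf 1_R$ and
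$$0<\lambda_{\max}(GJG^*)\le2\lambda_{\min}(GJG^*) .$$
Let $\mathcal K(J)$ be the convex cone generated by the operators $G^*G$ with $G$ admissible. Further, put
$$\mathcal S:=\{\mathrm{tr}_R[J(\mathbf 1\otimes H)]:\ H=H^*,\ \mathrm{tr}\,H=0\}.$$
This is a real space of traceless self-adjoint operators, of dimension less than $r^2$. The first condition of admissibility is equivalent to $G^*G\in\mathcal S^\perp$, where the orthogonal complement is taken among self-adjoint operators.

1. We claim that if $\|J\|\le3c\,r^{-3}$, then the closure of $\mathcal K(J)$ contains an operator $Y$ with $\|Y-\mathbf 1\|\le1/4$. Note that our constants give $r^2/k\le\kappa$ and $2kr\|J\|\le\kappa$.

Let $G$ be a $k\times d$ matrix with independent standard complex Gaussian entries. Each of the following statements holds with probability at least $1-\delta$:
$$(1-\delta)k\|X\|_2^2\le\|GX\|_2^2\le(1+\delta)k\|X\|_2^2\qquad\text{for all }X\in\mathcal S, \tag{9}$$
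$$(1-\delta)\mathbf 1\le GJG^*\le(1+\delta)\mathbf 1, \tag{10}$$
$$|\mathrm{tr}\,GXG^*|\le r\sqrt{k/\delta}\,\|X\|_2\qquad\text{for all }X\in\mathcal S . \tag{11}$$

For (9), apply Lemma 3 with $N=r^2$ to $X\mapsto GX/\sqrt k$. The covariance has norm at most $\|X\|_2^2/k$.

For (10), apply it with $N=2kr$ to $v\mapsto J^{1/2}G^*v$ on $\mathbb C^k\otimes\mathcal H_R$. For a unit vector $v$ with marginal $\sigma$ on $R$, the covariance is $J^{1/2}(\mathbf 1\otimes\sigma)J^{1/2}$. It has trace 1 and norm at most $\|J\|$.

For (11), let $(X_j)$ be an orthonormal basis of $\mathcal S$. Each $\mathrm{tr}\,GX_jG^*$ has mean zero and variance $k$. Apply Markov's inequality to the sum of their squares.

Let $\mathcal E$ be the event that all three statements hold.

2. Fix $G\in\mathcal E$. Define a continuous map $\Theta:\mathcal S\to\mathcal S$ by
$$\mathrm{tr}[\Theta(T)X]=\mathrm{tr}[G(\mathbf 1+T)X(\mathbf 1+T)G^*],\qquad X\in\mathcal S .$$
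Let $t=2r/\sqrt{k\delta}$, so that $t\le\delta$. If $\|T\|_2=t$, then (9) and (11) yield
$$\mathrm{tr}[\Theta(T)T]=\mathrm{tr}\,GTG^*+\mathrm{tr}\,GT(2\cdot\mathbf 1+T)TG^*\ge-r\sqrt{k/\delta}\;t+(1-\delta)kt^2>0 .$$
By Brouwer's theorem, $\Theta$ has a zero $T$ with $\|T\|_2\le t$. If $\mathcal S=\{0\}$, take $T=0$. Choosing the lexicographically first zero in this ball makes $T$ a measurable function of $G$.

The matrix $G'=G(\mathbf 1+T)$ satisfies $G'^*G'\in\mathcal S^\perp$. Moreover, by (9),
$$\|GT\|_2\le\sqrt{2k}\,\delta,\qquad\|J^{1/2}(GT)^*\|\le\sqrt{2k\|J\|}\,\delta\le\delta . \tag{12}$$
By (10) and (12), the singular values of $J^{1/2}G'^*$ lie in $[1-2\delta,1+2\delta]$. Hence $G'$ is admissible.

Put $Y=k^{-1}\,\mathbb E[1_{\mathcal E}\,G'^*G']$. This operator belongs to the closure of $\mathcal K(J)$. For a unit vector $u$ we have $\mathbb E\|Gu\|^2=k$ and $\mathbb E\|Gu\|^4\le2k^2$, so $\mathbb E[1_{\mathcal E^c}\|Gu\|^2]\le k\sqrt{6\delta}$. The triangle inequality in $L^2$, together with (12), gives
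$$\big|\langle u|Y|u\rangle^{1/2}-1\big|\le(6\delta)^{1/4}+\sqrt2\,\delta<0.1 .$$
Thus $\|Y-\mathbf 1\|\le1/4$, which proves the claim.

3. Now assume $\|J\|\le c\,r^{-3}$. We show that $\mathbf 1\in\mathcal K(J)$. Suppose this is false. Both $\mathbf 1$ and $\mathcal K(J)$ lie in $\mathcal S^\perp$. Hence there is a nonzero linear functional $\ell$ on $\mathcal S^\perp$ with $\ell\ge0$ on $\mathcal K(J)$ and $\ell(\mathbf 1)\le0$. Normalize $\ell$ to have norm one with respect to the operator norm. Then there is $Q\in\mathcal S^\perp$ with $\|Q-\mathbf 1\|=1/2$ and $\ell(Q)\le-1/2$.

Since $Q\in\mathcal S^\perp$, we have $\mathrm{tr}_A\,Q^{1/2}JQ^{1/2}=q\mathbf 1$ for some $q\in[1/2,3/2]$. The operator $\tilde J=Q^{1/2}JQ^{1/2}/q$ satisfies $\mathrm{tr}_A\tilde J=\mathbf 1$ and $\|\tilde J\|\le3c\,r^{-3}$. Let $Y$ be given by the claim for $\tilde J$.

If $G$ is admissible for $\tilde J$, then $GQ^{1/2}$ is admissible for $J$. Hence $Q^{1/2}YQ^{1/2}$ lies in the closure of $\mathcal K(J)$. Its distance from $Q$ is at most $3/8$, so $\ell$ is negative on it. This is a contradiction.

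4. Admissibility is invariant under scaling, so we may write $\mathbf 1=\sum_xG_x^*G_x$ with finitely many admissible $G_x$. Alice performs the measurement with these Kraus operators and announces $x$. By the first condition of admissibility, $G_xV$ is a multiple of an isometry $V_x$. The mean eigenvalue of $J(V_x)$ is $1/k$, so the second condition gives
$$\lambda_{\max}(J(V_x))-\lambda_{\min}(J(V_x))\le\lambda_{\min}(J(V_x))\le1/k .$$
Since $k$ is even, Lemma 1 completes the merging with two further messages. The entanglement produced is discarded. □

*Proof (Theorem 4).* Following [15], consider the matrix $\Psi_n=(v_1^{\otimes n},\dots,v_r^{\otimes n})$ and its Gram matrix $\Gamma_n=\Psi_n^*\Psi_n$. The diagonal entries of $\Gamma_n$ equal 1. The others have modulus at most $2^{-n\xi(\Sigma)/2}\le1/(2r)$. Hence $\lambda_{\min}(\Gamma_n)\ge1/2$, the projector $P_n$ has rank $r$, and
$$P_n=\Psi_n\Gamma_n^{-1}\Psi_n^*\le2\sum_{i=1}^r|v_i\rangle\langle v_i|^{\otimes n}.$$
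It follows that
$$\|\mathrm{tr}_{A^n}P_n\|\le2r\,2^{-nh(\Sigma)}\le c\,r^{-3}.$$
Apply Theorem 3 to a purification of $P_n/r$. By (2), the resulting protocol moves every vector in $\operatorname{ran}P_n$ to Bob, who then measures $\{E_i\}$. The overall LOCC measurement has the same outcome probabilities as $\{E_i\}$ on every such vector. This is the assertion $P_nE_i'P_n=P_nE_iP_n$. □

## 6 The Antisymmetric State

In this section we prove Theorem 5. Let $F$ be the flip operator on $\mathbb C^d\otimes\mathbb C^d$. For the antisymmetric state we have $J=(\mathbf 1-F)/(d-1)$, and both partial traces of $J$ equal $\mathbf 1$. We may take $\dim\mathcal H_B=d(d-1)/2$. The choice $d=3$ in part (c) is suggested by the non-factorizable channel of Haagerup and Musat [6].

*Proof (Theorem 5).* (a) Refine Alice's operation so that each outcome has a single Kraus operator $G:\mathcal H_A^{\otimes n}\otimes\mathbb C^K\to\mathbb C^L$. Bob's subsequent channel does not change the joint marginal of Alice's output and $R^n$. For an outcome of positive probability, exactness therefore implies
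$$G(J^{\otimes n}\otimes\mathbf 1_K)G^*=p\,\mathbf 1_L\otimes\mathbf 1_{R^n}$$
with $p>0$. The map $H\mapsto\mathrm{tr}_R[J(\mathbf 1\otimes H)]=((\mathrm{tr}\,H)\mathbf 1-H)/(d-1)$ is bijective and preserves the trace. The same holds for its tensor powers. Hence
$$G(X\otimes\mathbf 1_K)G^*=p\,(\mathrm{tr}\,X)\,\mathbf 1_L$$
for every operator $X$ on $\mathcal H_A^{\otimes n}$. As a map of $X$, the left side has Choi rank at most $K$, and the right side has Choi rank $d^{\,n}L$.

(b) Suppose $K=1$, and take a Kraus operator with $c_k\ne0$ in (2). Define $x\in\mathcal H_A^{\otimes n}$ by $\langle x|=\langle1|A_k$. Then $(\langle x|\otimes B_k)\psi^{\otimes n}$ has an invertible marginal on $R^n$. The same must hold before $B_k$ is applied, so $\langle x\otimes x|J^{\otimes n}|x\otimes x\rangle>0$. For odd $n$, however, the support of $J^{\otimes n}$ is antisymmetric under the exchange of $A^n$ and $R^n$, whereas $x\otimes x$ is symmetric. This is a contradiction.

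(c) Let $d=3$, and consider an exact protocol with ratio $y=K/L$. Put
$$S_k=A_k(J\otimes\mathbf 1_K/K)A_k^* .$$
This operator acts on the $3L$-dimensional space $\mathbb C^L\otimes\mathcal H_R$, and $\mathrm{tr}\,S_k=\|A_k\|_2^2/K$. It is the marginal of $A_k(|V\rangle\otimes\Phi_K)$. By (2), applying $B_k$ changes this marginal to $|c_k|^2\mathbf 1/L$. If $c_k\ne0$, the Schmidt decomposition shows that $S_k$ is invertible and
$$\|B_k\|_2^2\ge\frac{|c_k|^2}{L}\,\mathrm{tr}\,S_k^{-1}.$$
Taking the trace in (1), we obtain
$$9K^2=\sum_k\|A_k\|_2^2\|B_k\|_2^2\ge\frac KL\sum_{k:\,c_k\ne0}|c_k|^2\,\mathrm{tr}\,S_k\;\mathrm{tr}\,S_k^{-1}.$$
Write $\langle X\rangle=\mathrm{tr}\,X/(3L)$. By the last inequality, a suitable multiple $G$ of some $A_k$ gives an operator $S=G(J\otimes\mathbf 1_K)G^*$ with $\langle S\rangle=1$ and $\langle S^{-1}\rangle\le y$. By the Cauchy-Schwarz inequality,
$$\langle|S-\mathbf 1|\rangle^2\le\langle S\rangle\,\langle(S-\mathbf 1)^2S^{-1}\rangle\le y-1 . \tag{13}$$

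Let $\Xi(X)=(\mathrm{tr}_RX)\otimes\mathbf 1_R-2X^{T_R}$, where $T_R$ is the partial transposition. Then $\Xi(\mathbf 1)=\mathbf 1$. Since $\|X^{T_R}\|_1\le3\|X\|_1$, we also have $\|\Xi(X)\|_1\le9\|X\|_1$. The operator $F^{T_R}$ has rank one, so
$$\Xi(S)=G(F^{T_R}\otimes\mathbf 1_K)G^*$$
has rank at most $K$. Hence $9\|S-\mathbf 1\|_1\ge\|\Xi(S)-\mathbf 1\|_1\ge3L-K$.

If $y\le3$, this and (13) give $y-1\ge(1-y/3)^2/81$. That inequality fails for $y\le1.005$. Therefore every exact protocol has $K/L>1.005$. □
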